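# Model Reconstruction From Anonymous Counterfactual Advice: A Perspective From Minkowski's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual explanations are known to leak the model that produces them. For a smooth convex decision boundary in $d$ dimensions, $n$ random queries with their closest counterfactuals give a reconstruction error of order $n^{-2/(d-1)}$. We ask what remains when the records are anonymized, so that one sees only the direction in which each rejected applicant was told to move and the number of accepted applicants. The population distribution is known, but no query, counterfactual or distance is. We show that the law of the directions determines any convex accepted region, with a dimension-free stability constant of one. For smooth, positively curved boundaries and smooth populations, we find the exact minimax order of the error: $n^{-1/2}$ for $d\le4$, $\sqrt{\log n/n}$ for $d=5$, and $n^{-2/(d-1)}$ for $d\ge6$. A tuning-free convex program attains it. Thus anonymization leaves the reconstruction rate unchanged precisely when there are at least six features. For arbitrary convex regions and bounded population densities with $d\ge6$, the optimal exponent drops to $1/(d-1)$, and the same program attains it.

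## 1 Introduction

A counterfactual explanation tells a rejected applicant what to change in order to be accepted. It also tells an observer something about the model. Dissanayake and Dutta (2024) quantify this for convex accepted regions. A query and its closest counterfactual determine a supporting hyperplane, and $n$ such hyperplanes form a polytope with expected error $O(n^{-2/(d-1)})$ (their Theorem 3.2).

One of their motivations is that applicants could pool their outcomes to estimate their chances before applying. Building the hyperplanes, however, requires contributors to disclose their features. A person might report "I was told to raise my income and reduce my debt in this proportion" while keeping both amounts private. Such a report gives the normal of a supporting hyperplane without its position. This leads to our question:

*Can the model be reconstructed from the advice alone, and how many more reports does that take?*

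An individual report locates no point of the decision boundary. Its frequency is nevertheless informative, because a piece of advice is given in proportion to the population mass of its inverse counterfactual region. Recovering the model from these masses resembles Minkowski's problem of recovering a polytope from its facet normals and areas. Our contributions are as follows.

**Identifiability for every population:** The disagreement between two convex classifiers is at most the total variation norm of the difference of their advice laws (Theorem 3.1). This gives a distribution-free sample bound for polytopes (Corollary 3.2).

**The exact cost of anonymity:** For smooth boundaries and populations, we determine the minimax rate in every dimension, up to constants (Theorem 3.5). For $d\ge6$, no method that sees all the queries and counterfactuals has a better rate than ours, which sees none.

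**Guarantees beyond smoothness:** For $d\ge6$, the same method has error $O(n^{-1/(d-1)})$ for every convex region and every bounded density. No method has a better exponent in this generality (Theorem 3.7).

***Related Works:*** Model extraction from counterfactuals was studied by Aïvodji et al. (2020) and Wang et al. (2022). The rate of Dissanayake and Dutta rests on Böröczky and Reitzner (2004). Later work treats trees (Khouna et al., 2025), linear models (Otto et al., 2026) and Wasserstein class prototypes (Zhao et al., 2026). All of these reconstruction methods use the positions of queries or counterfactuals.

The closest geometric work is Abdallah and Mérigot (2015), who recover a convex body up to translation from normals sampled according to surface area. Böröczky et al. (2026) sharpen the stability theory for that problem. Our normals have a different law, which also determines the position of the body. Lemma 3.4 adapts the entropy argument of Abdallah and Mérigot; see also Hundrieser et al. (2024).

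Our algorithm solves the semi-discrete transport program of Aurenhammer et al. (1998). When the population has a density, qualitative identifiability follows from the uniqueness theorem of McCann (1995). The comparison argument in Theorem 3.1 has relatives in demand inversion (Berry et al., 2013) and in the stability of Laguerre cells (Bansil and Kitagawa, 2022).

The closest statistical work is González-Sanz et al. (2026), who show that empirical transport potentials converge faster than the bound inherited from transport maps. Theorem 3.5 is a phenomenon of that kind in a degenerate problem. Our target measure lives on a sphere plus an atom, and our potential is affine along rays and has a kink on the very surface to be estimated. We linearize and smooth in the spirit of Ambrosio et al. (2019). The lower bound in Theorem 3.7 uses moment matching, as in Wu and Yang (2016).

## 2 Preliminaries

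**Notations:** Let $d\ge2$, $m=d-1$ and $Q=[0,1]^d$. Let $S$ be the unit sphere of $\mathbb R^d$, with geodesic distance $\angle$. We identify a classifier with its accepted region $K\subseteq Q$, which is nonempty, compact and convex unless stated otherwise. Its support function is $h_K(v)=\max_{x\in K}\langle x,v\rangle$. The closest counterfactual $g_K(x)$ is the Euclidean projection of $x$ onto $K$.

**Definition 2.1 (Anonymous Advice).** The advice for $x$ is
$$u_K(x)=\frac{x-g_K(x)}{|x-g_K(x)|}\quad\text{if }x\notin K,\qquad u_K(x)=0\quad\text{if }x\in K.$$
A rejected applicant is told to move along $-u_K(x)$. For a probability measure $\mu$ on $Q$, the *advice law* $\nu_K$ is the law of $u_K(X)$ when $X\sim\mu$.

**Problem Setting:** The population $\mu$ is known, and $X_1,\dots,X_n$ are independent draws from it. An estimator sees only $u_K(X_1),\dots,u_K(X_n)$, whose empirical measure is $\nu_n$. The error of its output $\hat K$ is $\mu(K\triangle\hat K)$. This is one minus the expected fidelity on a reference set drawn from $\mu$.

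**Background on Geometry of Decision Boundaries:** We repeatedly use
$$f_K(x):=\operatorname{dist}(x,K)=\max_{v\in S\cup\{0\}}\{\langle x,v\rangle-h_K(v)\},\tag{1}$$
where $u_K(x)$ attains the maximum.

A body is of class $C^2_+$ if its boundary is $C^2$ with positive curvature. Its support function $h$ is then $C^2$ on $S$. With spherical derivatives, the boundary point with normal $u$ is $w(u)=\nabla h(u)+h(u)u$. Its derivative $A(u)=\nabla^2h(u)+h(u)I$ is positive definite on $u^\perp$. The applicants who receive advice $u$ lie on the ray $w(u)+tu$, $t>0$.

## 3 Main Results

We first show that the advice law determines the model. We then give a reconstruction strategy and find its rate, with and without smoothness.

### 3.1 Convex decision boundaries and the advice law

**Theorem 3.1.** *Let $\mu$ be any probability measure, let $K,L$ be convex accepted regions, and put $U=\{v\in S:h_L(v)<h_K(v)\}$. Then*
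$$\mu(K\setminus L)\le\nu_L(U)-\nu_K(U).$$
*Consequently, $\mu(K\triangle L)\le|\nu_K-\nu_L|(S)$.*

The proof, in Appendix A.1, shows that tightening the constraints in a set of directions can only draw applicants to that set. Equality holds for two regions of the form $\{x\in Q:x_1\le b\}$.

**Corollary 3.2 (Polytopes).** *Suppose $K$ is known to be an intersection of at most $k$ halfspaces. For every $\mu$, some estimator has expected error at most $Cd\sqrt{k\log k/n}$, where $C$ is absolute.*

This covers ReLU classifiers with convex accepted regions. It needs no lower bound on the masses of the inverse counterfactual regions.

*Remark 3.3 (Convexity Is Needed).* Suppose $\mu$ is uniform and the *rejected* region is a small ball inside $Q$. Translating the ball does not change the advice law, even if distances are reported. Concave boundaries are therefore not identifiable in general.

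### 3.2 Smooth decision boundaries and the cost of anonymity

From now on, $\mu$ has a density $\rho$. Our strategy places one hyperplane for each reported direction. It slides them until each is the most violated constraint for the observed fraction of the population.

> **Algorithm 1: Advice Matching**
>
> 1. Let $v_0=0$, and let $v_1,v_2,\dots$ be the distinct nonzero reports. Put $\pi_j=\nu_n(\{v_j\})$.
> 2. If $\pi_0=0$, return $P=\emptyset$.
> 3. Subject to $b_0=0$, minimize the convex function
> $$\int\max_{j\ge0}\{\langle x,v_j\rangle-b_j\}\,d\mu(x)+\sum_j\pi_jb_j.$$
> 4. Return $P=\{x\in Q:\langle x,v_j\rangle\le b_j\text{ for all }j\}$.

The objective is at least $(\max b-\min b)/n-\sqrt d$, so a minimizer exists. Write $\hat f(x)=\max_j\{\langle x,v_j\rangle-b_j\}$ and $\hat u=\nabla\hat f$. Ties have measure zero, so the optimality condition says that
$$\hat u(X)\text{ has law }\nu_n\text{ when }X\sim\mu.\tag{2}$$

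We start with a rough bound, proved in Appendix A.2.

**Lemma 3.4.** *There is a random variable $W_n\ge0$ such that, whenever $\pi_0>0$,*
$$\int_{K\triangle P}\operatorname{dist}(x,\partial K)\,d\mu\le2W_n.$$
*For $d\ge6$, it satisfies $\mathbb EW_n\le C_dn^{-2/(d-1)}$. For all $d$ and $\varepsilon>0$, it satisfies $\mathbb P[W_n>\varepsilon]\le Ce^{-cn}$, with $c,C>0$ depending only on $d,\varepsilon$.*

The left side is quadratic in the displacement of the boundary. The lemma therefore yields only the square root of the rate of Dissanayake and Dutta. Our main theorem removes this loss.

**Theorem 3.5.** *Let $\rho$ be positive and $C^1$ on $Q$, for instance uniform. Let $K_0\subset\operatorname{int}Q$ be of class $C^2_+$, and put $\mathcal K_\eta=\{K:\|h_K-h_{K_0}\|_{C^2(S)}\le\eta\}$. Define*
$$r_n=\begin{cases}n^{-1/2},&2\le d\le4,\\ \sqrt{\log n/n},&d=5,\\ n^{-2/(d-1)},&d\ge6.\end{cases}$$
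*For every sufficiently small $\eta>0$, there are $c,C>0$ such that, for all large $n$,*
$$c\,r_n\le\inf_{\hat K}\sup_{K\in\mathcal K_\eta}\mathbb E\,\mu(K\triangle\hat K)\le\sup_{K\in\mathcal K_\eta}\mathbb E\,\mu(K\triangle P)\le C\,r_n.$$
*For $d\ge6$, the lower bound also holds for estimators that see every pair $(X_i,g_K(X_i))$.*

Algorithm 1 uses neither $K_0$ nor $\eta$. The proof shows that the boundary displacement approximately solves a second-order elliptic equation on $S$, driven by $\nu_n-\nu_K$. Solving this equation gains two derivatives, which produces the threshold $d-1=4$. The main difficulty is the quadratic remainder. An energy estimate controls it only in $L^1$, where the required elliptic estimate fails. We obtain the missing integrability from a reverse Hölder inequality. See Appendices A.3 and A.4.

*Remark 3.6 (Overshooting Counterfactuals).* A provider might conceal the boundary by moving each counterfactual farther along the ray from $x$ through $g_K(x)$. This leaves the directions unchanged, so it has no effect on Algorithm 1.

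### 3.3 Beyond smooth boundaries and populations

**Theorem 3.7.** *Let $d\ge6$.*

*(i) If $\rho\le M$, then $\mathbb E\,\mu(K\triangle P)\le C_d\sqrt M\,n^{-1/(d-1)}$ for every convex $K$.*

*(ii) For every $\gamma>1/(d-1)$, there is $c>0$ with the following property. For each large $n$, there is a known population with $\rho\le2$ under which every estimator has expected error at least $cn^{-\gamma}$ on some convex polytope.*

For part (ii), we translate a polytope and compensate for the change in advice frequencies by randomly cutting its ridges. The proof is in Appendix A.5.

*Remark 3.8.* For bounded densities, the convex hull of the accepted queries has error $O(n^{-2/(d+1)})$, by the usual union bound over a net of convex bodies (Bronshtein, 1976). In the worst case of Theorem 3.7, anonymous advice is therefore less informative than labeled queries with no explanations at all.

## 4 Conclusion

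The directions of counterfactual advice, together with the population distribution, determine a convex classifier. In the smooth setting with at least six features, they reveal it at the same rate as the complete records.

**Limitations and Future Work:** Our results are theoretical. They assume a known population and exact Euclidean directions. Theorem 3.5 requires positive curvature and a boundary inside the cube. For arbitrary convex regions under the uniform population with $d\ge6$, we only place the minimax rate between $n^{-2/(d-1)}$ and $n^{-1/(d-1)}$. Theorem 3.7 determines an exponent and leaves subpolynomial factors open.

**Broader Impact:** Applicants could audit a model jointly without reporting their feature values, although this is not a formal privacy guarantee. Providers should not assume that removing those values from explanation logs protects the model.

## A Proof of Theoretical Results

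### A.1 Proof of Theorem 3.1 and Corollary 3.2

Let $D=\{x:f_L(x)>f_K(x)\}$. Clearly $K\setminus L\subseteq D$. If $u=u_K(x)\in U$, then $x\notin K$, and (1) gives $f_L(x)\ge\langle x,u\rangle-h_L(u)>f_K(x)$. Hence
$$\mu(K\setminus L)+\nu_K(U)\le\mu(D).$$
If $x\in D$, then $v=u_L(x)$ lies in $S$, and
$$\langle x,v\rangle-h_L(v)=f_L(x)>f_K(x)\ge\langle x,v\rangle-h_K(v).$$
Thus $v\in U$, so $\mu(D)\le\nu_L(U)$. This proves the first claim. Exchanging $K$ and $L$ gives a set disjoint from $U$, and adding the two inequalities proves the second.

For the corollary, let $\mathcal U$ consist of the sets $\{h_L<h_{L'}\}$, with $L,L'$ in the given class. Write $\|\cdot\|_{\mathcal U}$ for the largest absolute value of a signed measure on these sets. Choose $\hat K$ in the class to minimize $\|\nu_{\hat K}-\nu_n\|_{\mathcal U}$ within $1/n$. The theorem gives
$$\mu(K\triangle\hat K)\le2\|\nu_K-\nu_{\hat K}\|_{\mathcal U}\le4\|\nu_K-\nu_n\|_{\mathcal U}+2/n.$$

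A support function is a maximum over feasible vertices. By Cramer's rule, whether $h_L(v)<h_{L'}(v)$ is determined by the signs of $k^{O(d)}$ polynomials of degree $O(d)$ in the $2k(d+1)$ coefficients. A class described by $s$ polynomials of degree $r$ in $N$ parameters has VC dimension $O(N\log(sr))$ (Goldberg and Jerrum, 1995). So $\mathcal U$ has VC dimension $O(kd^2\log k)$. The standard bound $\mathbb E\|\nu_K-\nu_n\|_{\mathcal U}\le C\sqrt{\mathrm{VC}(\mathcal U)/n}$ finishes the proof. ∎

### A.2 Proof of Lemma 3.4

Let $\mathcal F$ consist of the functions $v\mapsto\sup_{x\in Q}\{\langle x,v\rangle-a(x)\}$ on $S\cup\{0\}$, where $a:Q\to[0,\infty]$ has infimum zero. Put
$$W_n=\sup_{F\in\mathcal F}\Big|\int F\,d(\nu_n-\nu_K)\Big|.$$
If $\pi_0>0$, then $\mathcal F$ contains both $h=h_K$ and $\hat h(v)=\max_{x\in Q}\{\langle x,v\rangle-\hat f(x)\}$.

We have $\hat f(x)+\hat h(v)\ge\langle x,v\rangle$, with equality at $v=\hat u(x)$. In particular, $f_K-\hat f\le(\hat h-h)\circ u_K$. By (2),
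$$\int[f_K+h(\hat u)-\langle x,\hat u\rangle]\,d\mu=\int(f_K-\hat f)\,d\mu+\int(h-\hat h)\,d\nu_n\le2W_n.$$
The integrand on the left is nonnegative by (1). On $P\setminus K$ it equals $f_K$ almost everywhere. On $K\setminus P$ it is the distance to a supporting hyperplane of $K$. In both cases it is at least $\operatorname{dist}(x,\partial K)$.

Cover $S$ by finitely many smooth charts defined on cubes. In a chart with coordinate $y$, the functions $F+C|y|^2$, $F\in\mathcal F$, are convex, uniformly bounded and uniformly Lipschitz. Such functions have sup-norm entropy $O(\varepsilon^{-m/2})$ (Bronshtein, 1976). Dudley's entropy bound gives
$$\mathbb EW_n\le C_d\inf_{0<\alpha<1/2}\Big(\alpha+n^{-1/2}\int_\alpha^1\varepsilon^{-m/4}\,d\varepsilon\Big).$$
This tends to zero for every $m$ and is $O(n^{-2/m})$ for $m>4$. Changing one report changes $W_n$ by at most $2\sqrt d/n$, so McDiarmid's inequality gives the tail bound. ∎

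### A.3 Proof of the upper bound in Theorem 3.5

Choose $t_0>0$ and $\eta\le t_0/2$ so that $A\succeq3t_0I$ and $\operatorname{dist}(K,\partial Q)\ge3t_0$ throughout $\mathcal K_\eta$. Constants in $\lesssim$ are independent of $n$, the sample and $K\in\mathcal K_\eta$. Norms are taken on $S$, and $B(u,r)$ is a geodesic ball. We write $\mathcal M$ for the uncentered maximal operator on $S$, which is bounded on $L^p$ for $p>1$. Put
$$h=h_K,\qquad\nu=\nu_K,\qquad T=\sqrt d,\qquad\delta=n^{-1/\max(m,4)}.$$
Note that $\delta^2\lesssim r_n$.

**Step 0: Coordinates and a good event.** For $t\ge-2t_0$, let $K_t$ be the body with support function $h+t$. Outside $K_{-2t_0}$, use the $C^1$ coordinates $x=w(u)+tu$. The ray $u$ leaves $Q$ at a time $\tau(u)\in[3t_0,T]$, and
$$d\mu=J\,dt\,du,\qquad J(u,t)=\rho(x)\det(A+tI)\asymp1.$$
Since $1/\tau=\max_i\max\{u_i/(1-w_i),-u_i/w_i\}$, the exit time is Lipschitz in $(w,u)$. The outer normal $N$ of $Q$ at the exit point satisfies $\langle N,u\rangle\ge3t_0/T$. On $S$, the density of $\nu$ is $\int_0^\tau J\,dt\asymp1$.

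Except with probability $Ce^{-cn}$, we have $\pi_0>0$ and
$$K_{-t_0}\subset\operatorname{int}P,\qquad P\subset K_{t_0}.\tag{3}$$
Indeed, if a point of $K_{-t_0}$ is not interior to $P$, then half of the Euclidean ball of radius $t_0/2$ around it misses $P$. Otherwise $P$ contains a ball of radius $t_0$. If $P$ also contains a point outside $K_{t_0}$, shrinking this ball toward that point gives a ball of fixed radius in $P\setminus K_{t_0/2}$. Either failure forces $W_n\gtrsim1$ in Lemma 3.4.

We work on this event. Each ray then leaves $P$ at a unique time $s(u)\in[-t_0,t_0]$, and $\mu(K\triangle P)\lesssim\|s\|_1$.

**Step 1: The error function.** Define the Lipschitz function
$$\psi(u)=\hat f(w(u)+Tu)-T.$$
Call $v_j\ne0$ *active* at $x$ if $\hat f(x)=\langle x,v_j\rangle-b_j$. For $x=w(u)+tu$ with $-t_0\le t\le T$,
$$\hat f(x)-t\ge\psi(u),\qquad\psi(v)\ge\hat f(x)-t+\tfrac{t_0}2|u-v|^2\quad\text{if $v$ is active at }x.\tag{4}$$
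The first inequality holds because $\hat f$ is 1-Lipschitz. For the second, note that $\psi(v_j)\ge h(v_j)-b_j=\hat f(x)+h(v_j)-\langle x,v_j\rangle$. Since $w(u)-2t_0u\in K_{-2t_0}$, we also have $h(v)-\langle x,v\rangle+t\ge(t+2t_0)(1-\langle u,v\rangle)$.

Call $(u,v)$ a *link* if $v$ is active at $w(u)+tu$ for some $t\in[s(u),T]$. The links form a compact set. Define
$$V(u)=\max\Big\{\delta,\ \max_{\text{links }(u',v)}\big[\angle(u',v)-\tfrac12\angle(u,u')\big]\Big\}.$$
Then $V$ is $\frac12$-Lipschitz, $\delta\le V\le\pi$, and every link satisfies
$$\angle(u,v)\le\min\{V(u),2V(v)\}.\tag{5}$$

For $t>s(u)$, the slope of $\hat f$ along the ray is $1-|u-v|^2/2$ for an active $v$. For $t\le s(u)$, we have $\hat f=0$. Integrating back from $T$ gives, for $-t_0\le t\le T$,
$$0\le\hat f-(t+\psi)_+\lesssim V^2,\qquad|s+\psi|\lesssim V^2.\tag{6}$$

At a differentiability point of $\psi$, its gradient is $(A+TI)(v-\langle v,u\rangle u)$, where $v$ is active at time $T$. By convexity of $\hat f$, the distance from $u$ to the active direction is nonincreasing along the ray. Hence, almost everywhere,
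$$|\nabla\psi|\lesssim V,\qquad|\nabla\psi(u)|^2\lesssim\int_{t_0}^{2t_0}|\hat u-u|^2\,dt.\tag{7}$$

We next prove a converse:
$$V\lesssim\delta+\mathcal M|\nabla\psi|.\tag{8}$$
Suppose $V(u)>\delta$. Take a maximizing link $(u',v)$ and put $r=\angle(u',v)$. Then $V(u)\le r=V(u')$ and $u\in B(u',2r)$. On this ball, $|\nabla\psi|\lesssim r$. By (4), $\psi(v)-\psi(u')\gtrsim r^2$. For a small constant $c$, the averages of $\psi$ on $B(v,cr)$ and $B(u',cr)$ therefore differ by $\gtrsim r^2$. Poincaré's inequality shows that the average of $|\nabla\psi|$ on $B(u',2r)$ is $\gtrsim r$, which proves (8).

We also need a local form. Let $B_R,B_{2R},\dots$ be concentric balls, and suppose $V\le R/10$ on $B_{4R}$. Along the geodesic from $u$ to $u'$, the function $V$ increases with slope $1/2$. For $u\in B_R$, this forces $\angle(u,u')\le R/5$ and $r\le R/10$. Thus $B(u',2r)\subset B_{2R}$, and the maximal inequality gives
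$$\int_{B_R}V^2\lesssim\int_{B_{2R}}(\delta^2+|\nabla\psi|^2).\tag{9}$$

**Step 2: Sampling noise.** Write $\mathcal E(\xi)=\int_S\xi\,d(\nu_n-\nu)$. Let $\mathcal S$ be the operator that averages over balls of radius $\delta$. It is self-adjoint, contracts every $L^p$, and commutes with the spherical Laplacian $\Delta$. Restricting the measures to $S$, put
$$\mathcal N=\mathcal S(\nu_n-\nu),\qquad Z=(1-\Delta)^{-1}\mathcal N,\qquad G=\delta+|Z|+|\nabla Z|+\delta|\mathcal N|.$$
We claim that
$$\mathbb E\|Z\|_2^2\lesssim r_n^2,\qquad\mathbb E\|G\|_4^4\lesssim\delta^4.\tag{10}$$

We have $Z(u)=\mathcal E(\Gamma(u,\cdot))$, where $\Gamma$ is the averaged Green function of $1-\Delta$. With $\ell=\delta+\angle(u,v)$, the standard Green function bounds give $|\nabla_u\Gamma|\lesssim\ell^{1-m}$. They also give $|\Gamma|\lesssim\ell^{2-m}$ for $m\ge3$, and $|\Gamma|\lesssim1+|\log\ell|$ for $m\le2$. Thus $\int\Gamma^2dv$ is $O(1)$ for $m\le3$, $O(\log(1/\delta))$ for $m=4$, and $O(\delta^{4-m})$ for $m\ge5$. Dividing by $n$ proves the first claim.

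Each of $Z(u)$, $\nabla Z(u)$ and $\delta\mathcal N(u)$ has the form $\mathcal E(y)$ with $|y|\lesssim\ell^{1-m}$. For such $y$, we have $n^{-1}\|y\|_2^2\lesssim\delta^2$ and $n^{-1}\|y\|_\infty\lesssim\delta$. The second claim follows from
$$\mathbb E|\mathcal E(y)|^4\lesssim n^{-2}\|y\|_2^4+n^{-3}\|y\|_4^4\lesssim\delta^4.$$

For Lipschitz $\xi$, let $\Lambda\xi(u)$ be the essential supremum of $|\nabla\xi|$ on $B(u,2\delta)$. Then
$$|\mathcal E(\xi)|\lesssim\int_SG\,(|\xi|+\Lambda\xi).\tag{11}$$
To see this, write $\mathcal E(\mathcal S\xi)=\int(\xi Z+\langle\nabla\xi,\nabla Z\rangle)$. For the remainder, use $|\xi-\mathcal S\xi|\le\delta\,\mathcal S\Lambda\xi$ and $\mathcal S(\nu_n+\nu)\lesssim1+|\mathcal N|$.

**Step 3: An energy estimate.** By (2), (4) and (7),
$$\begin{aligned}\mathcal E(\psi)&=\int_{Q\setminus P}\psi(\hat u)\,d\mu-\int_{Q\setminus K}\psi(u)\,d\mu\\&\ge\frac{t_0}2\int_{Q\setminus P}|\hat u-u|^2d\mu+\int_{K\setminus P}(\hat f-t)\,d\mu+\int_{P\setminus K}t\,d\mu\\&\gtrsim\|\nabla\psi\|_2^2+\|s\|_2^2.\end{aligned}$$
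By (6) and (8), $\|V\|_2+\|\psi\|_2\lesssim\delta+\|\nabla\psi\|_2+\|s\|_2$. Also $\Lambda\psi\lesssim V$, so (11) gives $\mathcal E(\psi)\lesssim\|G\|_2(\|V\|_2+\|\psi\|_2)$. Since $G\ge\delta$, we conclude that
$$\|V\|_2+\|\psi\|_{H^1}+\|s\|_2\lesssim\|G\|_2.\tag{12}$$

**Step 4: Higher integrability.** Put $\sigma(u)=\int_0^{s(u)}J\,dt$. For every Lipschitz $\xi$, (2) gives the exact identity
$$\mathcal E(\xi)=\int_{Q\setminus P}[\xi(\hat u)-\xi(u)]\,d\mu-\int_S\xi\sigma.\tag{13}$$
Let $p_0=\max\{1,2m/(m+2)\}<2$, and write $[F]_R$ for the average of $F$ on $B_R$. We claim that, for every $\theta>0$ and every ball with $R\le1/10$,
$$[V^2]_R\le\theta[V^2]_{5R}+C_\theta[V^{p_0}]_{5R}^{2/p_0}+C_\theta[(G+|\psi|)^2]_{5R}.\tag{14}$$

First suppose $V(u_1)>R/10$ for some $u_1\in B_{4R}$. The Lipschitz property gives $V\lesssim V(u_1)$ on $B_R$ and $V\ge V(u_1)/2$ on $B(u_1,R/10)$. The middle term of (14) then suffices.

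Otherwise $\delta\le V\le R/10$ on $B_{4R}$. Take a cutoff $0\le\zeta\le1$ that equals one on $B_{5R/2}$, vanishes outside $B_{3R}$, and has $|\nabla\zeta|\lesssim1/R$. Put
$$\bar\psi=[\psi]_{4R},\qquad\chi=|\psi-\bar\psi|/R,\qquad\xi=\zeta(\psi-\bar\psi).$$
Then
$$\xi(\hat u)-\xi(u)=\zeta(\hat u)[\psi(\hat u)-\psi(u)]+[\zeta(\hat u)-\zeta(u)][\psi(u)-\bar\psi].$$
We estimate the terms of (13) as follows.

- The first summand is nonnegative by (4). By (5), $\zeta(\hat u)=1$ when $u\in B_{2R}$. By (4) and (7), its integral is therefore $\gtrsim\int_{B_{2R}}|\nabla\psi|^2$.
- By (5), the second summand vanishes unless $u\in B_{4R}$, and there it is $O(V\chi)$.
- We have $|\xi|+\Lambda\xi\lesssim(V+\chi)1_{B_{4R}}$, which bounds $\mathcal E(\xi)$ through (11).
- By (6), $|\xi\sigma|\lesssim\chi(|\psi|+V)1_{B_{4R}}$.

Together, these give
$$\int_{B_{2R}}|\nabla\psi|^2\lesssim\int_{B_{4R}}\big(V\chi+GV+G\chi+|\psi|\chi\big).$$
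The Sobolev–Poincaré inequality and (7) give $[\chi^2]_{4R}\lesssim[V^{p_0}]_{4R}^{2/p_0}$. Now (9) and Young's inequality prove (14).

We apply Gehring's lemma in charts, in the form of Giaquinta (1983, Chapter V, Proposition 1.1). It states that (14), for a sufficiently small fixed $\theta$, implies $\|V\|_q\lesssim\|V\|_2+\|G+|\psi|\|_q$ for all $q>2$ close enough to 2. The range of $q$ and the constant depend only on the dimension and the constants in (14).

Fix such a $q$ with $p:=q/(q-2)>2m$. Then $q<4$ and $H^1\subset L^q$, so (12) yields
$$\|V\|_q\lesssim\|G\|_4.\tag{15}$$

**Step 5: Linearization.** Define the coercive form
$$\mathcal B(\phi,\xi)=\int_S\big(\langle\mathcal A\nabla\phi,\nabla\xi\rangle+J(u,0)\phi\xi\big),\qquad\mathcal A(u)=\int_0^\tau(A+tI)^{-1}J\,dt.$$
We show that, for $\xi\in W^{2,p}(S)\subset C^1(S)$,
$$|\mathcal B(\psi,\xi)-\mathcal E(\xi)|\lesssim\|\xi\|_{W^{2,p}}\|G\|_4^2.\tag{16}$$

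Regard $\nabla\xi$ as $\mathbb R^d$-valued, and set $H=(\mathcal M|D\nabla\xi|^{2m})^{1/(2m)}$. Then $\|H\|_p\lesssim\|\xi\|_{W^{2,p}}$. Morrey's inequality for $\nabla\xi$ gives
$$|\xi(v)-\xi(u)-\langle\nabla\xi(u),v\rangle|\lesssim H(u)\angle(u,v)^2.$$
Let $\Omega=\{-t_0<t<\tau(u)\}$, and recall that $\nabla\hat f=0$ almost everywhere on $P$. By (5) and Hölder's inequality, the first integral in (13) equals
$$\int_\Omega\langle\nabla\xi(u),\nabla\hat f\rangle\,d\mu+O(\|H\|_p\|V\|_q^2).$$

The field $\nabla\xi(u)$ is tangent to the level sets of $t$. For Lipschitz $F$, the divergence theorem therefore gives
$$\begin{aligned}\int_\Omega\langle\nabla\xi,\nabla F\rangle\,d\mu={}&\int_S(FJ)(u,\tau)\frac{\langle N,\nabla\xi\rangle}{\langle N,u\rangle}\,du\\&-\int_\Omega F\Big[\operatorname{tr}\big((A+tI)^{-1}\nabla^2\xi\big)+\langle\nabla\log\rho,\nabla\xi\rangle\Big]d\mu.\end{aligned}\tag{17}$$
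Apply this to $F=\hat f-(t+\psi)_+$. By (6), replacing $\hat f$ with $(t+\psi)_+$ costs $O(\|\xi\|_{W^{2,p}}\|V\|_q^2)$. The resulting integral is
$$\int_S\int_{-t_0}^\tau1_{\{t>-\psi\}}\langle(A+tI)^{-1}\nabla\psi,\nabla\xi\rangle J\,dt\,du.$$
Replacing the indicator with $1_{\{t>0\}}$ costs $O(\|\nabla\xi\|_\infty\|\psi\|_{H^1}^2)$. Finally, (6) gives $-\sigma=J(u,0)\psi+O(V^2+s^2)$. Substituting into (13) and using (12) and (15) proves (16).

**Step 6: Duality.** Formula (17) also holds on $\{0<t<\tau\}$. Taking $F=\phi(u)$ there gives $\mathcal B(\phi,\xi)=\int\phi\,\mathcal L\xi$, where
$$\mathcal L\xi=-\operatorname{tr}(\mathcal A\nabla^2\xi)+\langle\beta,\nabla\xi\rangle+J(u,0)\xi,\qquad\beta=\frac{J(u,\tau)N}{\langle N,u\rangle}-\int_0^\tau J\,\nabla\log\rho\,dt.$$
The leading coefficients are continuous and uniformly elliptic, and the others are bounded. Such operators satisfy $\|\xi\|_{W^{2,p}}\le C(\|\mathcal L\xi\|_p+\|\xi\|_p)$ (Gilbarg and Trudinger, 2001, Theorem 9.11). This estimate holds along the segment from $\mathcal L$ to $1-\Delta$, so $\mathcal L:W^{2,p}\to L^p$ is Fredholm of index zero. Coercivity of $\mathcal B$ makes it injective, and hence invertible.

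As $h\to h_{K_0}$ in $C^2$, the coefficients $\mathcal A$ and $J(\cdot,0)$ converge uniformly. The coefficient $\beta$ converges boundedly almost everywhere, because almost every ray exits through the interior of a facet of $Q$. Since $W^{2,p}\subset C^1$, the operators converge in norm. After decreasing $\eta$, their inverses are uniformly bounded.

Solve $\mathcal L\xi=\operatorname{sign}\psi$. Both $\xi$ and $\mathcal S\xi$ have $W^{2,p}$ norm $O(1)$, and $\|\xi-\mathcal S\xi\|_{H^1}\lesssim\delta\|\xi\|_{H^2}\lesssim\delta$. Moreover, $\mathcal E(\mathcal S\xi)=\int Z\,(1-\Delta)\xi=O(\|Z\|_2)$. By (12) and (16),
$$\|\psi\|_1=\mathcal B(\psi,\mathcal S\xi)+\mathcal B(\psi,\xi-\mathcal S\xi)\lesssim\|Z\|_2+\|G\|_4^2.$$
By (6) and (12), $\|s\|_1$ obeys the same bound. Taking expectations with (10), and adding the probability that (3) fails, gives $\mathbb E\,\mu(K\triangle P)\lesssim r_n$. ∎

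### A.4 Proof of the lower bound in Theorem 3.5

For $K,L\in\mathcal K_\eta$, the points $w_K(u)+tu$ with $h_L(u)-h_K(u)<t<0$ lie in $K\setminus L$. By symmetry, $\mu(K\triangle L)\gtrsim\|h_K-h_L\|_1$. Replacing any estimator with an almost closest member of $\mathcal K_\eta$ at most doubles its error, up to an arbitrarily small term. It therefore suffices to bound the $L^1$ risk of estimating $h_K$ from below.

We choose smooth functions $Y_j$ such that, with $\kappa(u)^2=\sum_jY_j(u)^2$,
$$\Big\|\sum_j\alpha_jY_j\Big\|_{H^2}\lesssim|\alpha|,\qquad\sup_{|\theta_j|\le1}\Big\|\sum_j\theta_jY_j\Big\|_{C^2}\lesssim\sqrt n,\qquad\int_S\kappa\gtrsim\sqrt n\,r_n.$$

- For $m\le3$, take the single function $1$.
- For $m=4$, take the orthonormal spherical harmonics of degrees $\ell\le n^{1/12}$, each divided by $1+\ell(\ell+3)$. There are $O(n^{1/3})$ of them, each with $C^2$ norm $O(n^{1/8})$. The addition formula gives $\kappa^2\asymp\sum_\ell(1+\ell)^{-1}\asymp\log n$.
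- For $m\ge5$, put $\delta=n^{-1/m}$. Take rescaled bumps of height $\delta^{2-m/2}$ on $\asymp\delta^{-m}$ disjoint balls of radius $\delta$.

Let the $\theta_j$ be independent, with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. For a small constant $a>0$, the function
$$h_\theta=h_{K_0}+an^{-1/2}\sum_j\theta_jY_j$$
is the support function of a body $K^\theta\in\mathcal K_\eta$.

The density $\int_0^\tau J\,dt$ is bounded below and is Lipschitz in $(w(u),A(u))$. The remaining mass, at zero, is also bounded below. Hence one report has Fisher information $O(1/n)$ in every unit direction $\alpha$ of the parameter. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for $\langle\alpha,\theta\rangle$ below by the reciprocal of the sum of the sample and prior informations. That sum is $O(1)+\pi^2$.

Let $D$ be $\langle\alpha,\theta\rangle$ minus its posterior mean. Then $\mathbb ED^2\gtrsim1$ and $\mathbb ED^4\le16\,\mathbb E\langle\alpha,\theta\rangle^4\lesssim1$. Hölder's inequality gives $\mathbb E|D|\gtrsim1$. By conditional Jensen, every estimator has expected absolute error at least $\mathbb E|D|/2$. Taking $\alpha_j=Y_j(u)/\kappa(u)$ shows that the Bayes risk for $h_\theta(u)$ is $\gtrsim n^{-1/2}\kappa(u)$. Integrating over $u$ gives the bound $cr_n$.

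Now let $m\ge5$ and reveal the complete pairs. Fix $j$, condition on the other parameters, and use the normal coordinates of the body $K'$ with $\theta_j=0$. Let $D_j$ consist of the points with $t>-t_0$ and $u$ in the $j$th ball. A query outside $D_j$ lies either in $K'_{-t_0}\subseteq K^\theta$ or on a normal ray shared by $K'$ and $K^\theta$. Its answer therefore does not depend on $\theta_j$.

Since $\mu(D_j)\lesssim1/n$, with probability bounded below no query lies in $D_j$. On that event, the posterior of $\theta_j$ equals its prior. The same pointwise and integrated lower bounds follow. ∎

### A.5 Proof of Theorem 3.7

**Part (i).** The points of $Q$ within distance $t$ of $\partial K$ have volume at most $C_dt$. The event $\pi_0=0$ contributes $\mu(K)(1-\mu(K))^n\le1/n$ to the expected error. Lemma 3.4 thus gives
$$\mathbb E\,\mu(K\triangle P)\le C_dMt+2\,\mathbb EW_n/t+1/n.$$
Take $t=M^{-1/2}n^{-1/m}$.

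**Part (ii).** Fix an integer $k$ with $(k+1)/(km)\le\gamma$. Constants may depend on $k$ and $d$, and $\delta>0$ will be small. Translate the cube to $[-\frac12,\frac12]^m\times[-\frac1{10},\frac9{10}]$, and write its points as $(y,z)$.

*The polytopes.* Let $\mathbb A=\delta\mathbb Z^m\cap[-\frac1{100m},\frac1{100m}]^m$. An *edge* $e$ joins grid points $e^-$ and $e^+=e^-+\delta\mathbf e_1$, and has midpoint $e^0$. Given levels $\lambda_e\in[0.1,0.4]$, define
$$\ell_a(y)=\langle a,y\rangle-\tfrac12|a|^2\quad(a\in\mathbb A),\qquad\ell_e=\tfrac12(\ell_{e^-}+\ell_{e^+})+\tfrac12\lambda_e\delta^2.$$
Let $F_\lambda$ be the maximum of these affine functions. We have
$$\tfrac12|y|^2-\ell_a=\tfrac12|y-a|^2,\qquad\tfrac12|y|^2-\ell_e=\tfrac12|y-e^0|^2+\big(\tfrac18-\tfrac12\lambda_e\big)\delta^2.$$
At $y=e^0+s\delta\mathbf e_1$ with $|s|\le1/2$, the maximizing slope is therefore $e^-$ if $s<-\lambda_e$, $e^0$ if $|s|<\lambda_e$, and $e^+$ if $s>\lambda_e$. Every piece other than these three is below the maximum by at least $\delta^2/20$.

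Put $I=k(k+1)+1$, and fix
$$0.1<s_0<\lambda^1<s_1<\dots<\lambda^I<s_I<0.4.$$
We use only the levels $\lambda^1,\dots,\lambda^I$. The *test points* are the grid points and the points $e^0\pm s_i\delta\mathbf e_1$. By the formulas above, there is a constant $0<\varepsilon<1/10$ such that, for every choice of levels, $F_\lambda$ is affine within distance $8\varepsilon\delta$ of each test point $y^*$. Its slope $a^*$ there satisfies $|a^*-y^*|\le\delta$.

Projection onto the epigraph is 1-Lipschitz. This gives the following fact.

> (∗) Any point outside the epigraph and within $4\varepsilon\delta$ of the ray $(y^*,F_\lambda(y^*))+t(a^*,-1)$, $t\ge0$, receives advice in the direction $(a^*,-1)$.

Write $[a]$ for the unit mass at the direction of $(a,-1)$.

Under hypothesis 0, the accepted region is the epigraph of $F_\lambda$ intersected with $Q$. Under hypothesis 1, we first translate the epigraph by $\varepsilon\delta\mathbf e_1$. The projections in (∗) lie inside $Q$, so the intersection does not affect them. Under hypothesis $j$, the levels are independent with a common law $\Pi_j$, chosen next.

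*Matching moments.* Fix $1=\alpha_0>\alpha_1>\dots>\alpha_I>\alpha_{I+1}=0$, and put $\beta_i=\alpha_i^{k+1}$. Substituting $\beta=\alpha^{k+1}$ into a nonzero polynomial of total degree at most $k$ gives a nonzero polynomial of degree less than $I$. So no such polynomial vanishes at all of $(\alpha_i,\beta_i)$, $1\le i\le I$. Equivalently, the linear map from weights on these points to moments of degree at most $k$ is onto.

Let $\Pi_0$ be uniform on the $I$ levels. For a sufficiently small constant $0<\phi<\alpha_I$, surjectivity gives a probability vector $\Pi_1=\Pi_0+O(\phi)$ such that
$$(\alpha_i,\beta_i)\text{ under }\Pi_1\quad\text{and}\quad(\alpha_i-\phi,\beta_i+\phi)\text{ under }\Pi_0\tag{18}$$
have the same moments through degree $k$.

*The population.* Let $\omega>0$ be a small constant. For each $a\in\mathbb A$, spread mass $\omega|a_1|\delta^{m+1}$ uniformly on the *sliver*
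$$\{(y,z):|y-a|<\varepsilon\delta,\ z\text{ strictly between }\ell_a(y)\text{ and }\ell_a(y)-\varepsilon\delta a_1\}.$$
Its volume is $\asymp|a_1|\delta^{m+1}$. It is rejected only under hypothesis 0 if $a_1>0$, and only under hypothesis 1 if $a_1<0$. When it is rejected, (∗) shows that its advice is $[a]$. The two hypotheses thus disagree on all slivers, whose total mass is $\asymp\delta$.

Let $\sigma_j$ be the contribution of rejected slivers to the advice law under hypothesis $j$. Define $\Phi_e=-\omega\delta^{m+1}\sum a_1$, where the sum runs over the grid points on the line of $e$ up to and including $e^-$. Symmetry of the grid gives $0<\Phi_e\lesssim\omega\delta^m$. Telescoping gives
$$\sigma_1-\sigma_0=-\omega\delta^{m+1}\sum_aa_1[a]=\sum_e\Phi_e\big([e^-]-[e^+]\big).\tag{19}$$

To each $y^*=e^0\pm s_i\delta\mathbf e_1$, attach the *tube*
$$\{(y,\tfrac12|y^*|^2)+t(y^*,-1):|y-y^*|<\varepsilon\delta,\ \varepsilon/2<t<\varepsilon\}.$$
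It has volume $\asymp\delta^m$. Under either hypothesis, it lies within $3\varepsilon\delta+\delta^2$ of the corresponding ray in (∗). For small $\delta$, it is therefore rejected, with advice $[a^*]$. The tubes have bounded overlap, since each projects to within $O(\delta)$ of its own test point.

Put $w_e=\Phi_e/\phi$. Spread mass $w_e(\alpha_i-\alpha_{i+1})$ on the tube at $-s_i$, and mass $w_e(\beta_i-\beta_{i+1})$ on the tube at $s_i$. Spread all remaining mass on $\{z\ge1/10\}$, which is always accepted and has volume $4/5$. For small $\omega$, the density is at most 2. This population is the same under both hypotheses.

*Indistinguishability.* If $\lambda_e=\lambda^i$, the tubes of $e$ contribute
$$w_e\big(\alpha_i[e^-]+(2-\alpha_i-\beta_i)[e^0]+\beta_i[e^+]\big)\tag{20}$$
to the advice law. Under hypothesis 1, that law consists of a fixed mass at zero, the measure $\sigma_1$, and the terms (20). By (19), the law under hypothesis 0 has the same decomposition, still with $\sigma_1$, but with $(\alpha_i-\phi,\beta_i+\phi)$ in place of $(\alpha_i,\beta_i)$.

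In both cases, we can generate a report by selecting edge $e$ with probability $2w_e$ and drawing from its normalized term. If no edge is selected, we draw from the common remainder. Suppose each edge is selected at most $k$ times. By (18) and independence of the levels, the reports then have the same conditional law under both hypotheses. The total variation distance between the two sample laws is consequently at most
$$\sum_e(2nw_e)^{k+1}\lesssim n^{k+1}\delta^{mk}.$$
This is at most $1/2$ when $\delta=c\,n^{-(k+1)/(km)}$ with $c$ small.

Under the equal mixture of the hypotheses, any estimator then misclassifies each sliver point with probability at least $1/4$. Its Bayes error is therefore $\gtrsim\delta\gtrsim n^{-\gamma}$. ∎
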